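\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{informal}{Main Result (Informal)}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\norm}[1]{\left\| #1\right\|}

\begin{document}

\title{MINRES Past Negative Curvature: Sharp Limits of Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
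\maketitle

\begin{abstract}
Liu and Roosta showed that, until nonpositive curvature is detected, the iterates of the minimal residual method (MINRES) grow in norm and decrease the quadratic model. We determine how often these properties can fail afterwards, in exact arithmetic and from a zero initial guess, for symmetric matrices with at most $\nu$ negative eigenvalues. The model increases during at most $\nu$ separate spells, and this bound is attained. The norm admits no such bound: a single negative eigenvalue can produce any finite pattern of increases and decreases after the first step. However, for any radius $\Delta$ and margin $\delta>0$, the iterates can return from norm above $(1+\delta)\Delta$ to norm below $\Delta$ only a bounded number of times, whatever the dimension and the conditioning. We find the exact maximum for every $\nu$ and $\delta$. It has order $\nu+\sqrt{\nu/\delta}$, and for $\nu=1$ it equals $\lceil \pi/(4\theta)+1/2\rceil$, where $\cos\theta=1/(1+\delta)$.
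\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a symmetric, possibly indefinite or singular, matrix $\A\in\real^{d\times d}$ and a nonzero vector $\bb\in\real^d$. The minimal residual method (MINRES) of Paige and Saunders \cite{PS} computes
\begin{align}
\label{eq:minres}
\xx_k=\operatorname*{arg\,min}_{\xx\in\KK_k}\norm{\bb-\A\xx},\qquad
\KK_k=\operatorname{Span}\{\bb,\A\bb,\ldots,\A^{k-1}\bb\}.
\end{align}
When $\A$ is a Hessian and $-\bb$ is a gradient, an iterate is judged by its length and by the value of the model $m(\xx)=\ip{\xx,\A\xx}/2-\ip{\bb,\xx}$. For the conjugate gradient method (CG), Steihaug \cite{Steihaug} proved that the length increases and the model decreases while the curvature stays positive. Hence the iterates never come back to a trust region that they have left.

Fong and Saunders \cite{FS} obtained these properties for MINRES with positive definite $\A$, and Dahito and Orban \cite{DO} adapted the closely related conjugate residual method to nonconvex optimization. Liu and Roosta \cite{LR} treated MINRES for arbitrary symmetric $\A$. They showed that the residuals reveal nonpositive curvature (NPC) at no extra cost. They also showed that, before the first detection, $\norm{\xx_k}$ and $\ip{\bb,\xx_k}$ increase, $m(\xx_k)$ decreases, and $\ip{\xx_k,\bb-\A\xx_k}$ is positive. Several recent optimization methods build on their results \cite{RMO,SR,ZLOM}.

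As \cite{LR} points out, MINRES can be continued after a detection, and this is necessary if one wants to solve an indefinite system. The examples in \cite{FS,LR} show that monotonicity may then fail. They do not show how often it can fail. One might hope that each negative eigenvalue causes only a bounded number of reversals, so that the theorems of \cite{LR} are the first case of a general oscillation theorem. We prove that this is true for three of the four properties and false for the norm. We then find the exact law that the norm obeys. We are not aware of earlier bounds on the number of such reversals in terms of the inertia.

This section closes with our notation and a summary of the results. Section~\ref{sec:review} encodes a run of MINRES by one piecewise linear function. Section~\ref{sec:main} proves the upper bounds, and Section~\ref{sec:examples} constructs examples that attain them. Section~\ref{sec:conclusion} concludes, and the technical lemmas are in Appendix~\ref{sec:appendix}.

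\subsubsection*{Notation and definitions}

Vectors and matrices are written in bold, norms are Euclidean, and $a_+=\max\{a,0\}$. We assume exact arithmetic and $\xx_0=\zero$, and we scale $\bb$ so that $\norm{\bb}=1$. We write
\begin{align*}
\rr_k=\bb-\A\xx_k,\qquad \rho_k=\norm{\rr_k}^2,\qquad \kappa_k=\ip{\rr_k,\A\rr_k}.
\end{align*}
The test of \cite{LR} detects NPC at iteration $k$ when $\kappa_{k-1}\le0$.

Let $g$ be the grade of $\bb$, i.e., the largest dimension of the spaces $\KK_k$. For $k\le g$, the Lanczos matrix $\TT_k$ represents the quadratic form of $\A$ on $\KK_k$ in an orthonormal basis. It has no more negative eigenvalues than $\A$. The minimizer in \eqref{eq:minres} is unique for $k<g$, and also for $k=g$ if $\TT_g$ is nonsingular. Throughout, $n\le g$ is any index for which $\xx_n$ is unique.

\begin{definition}[Negative spells]
Delete the zero terms of a finite real sequence. The maximal blocks of consecutive negative terms that remain are its \emph{negative spells}.
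\end{definition}

\begin{definition}[Returns]
Let $0<\Delta<\Delta'$. The iterates $\xx_0,\ldots,\xx_n$ make $R$ \emph{returns} from $\Delta'$ to $\Delta$ if there are indices $i_1<j_1<\cdots<i_R<j_R\le n$ such that $\|\xx_{i_q}\|>\Delta'$ and $\|\xx_{j_q}\|<\Delta$ for all $q$.
\end{definition}

\subsubsection*{Contributions}

\begin{informal}
Among symmetric matrices with at most $\nu\ge1$ negative eigenvalues, the following hold.
\begin{enumerate}[label=\textbf{(\Roman*)}]
\item Each of the properties $m(\xx_k)<m(\xx_{k-1})$, $\ip{\bb,\xx_k}>\ip{\bb,\xx_{k-1}}$ and $\ip{\xx_k,\rr_k}>0$ is reversed during at most $\nu$ spells. The decreases of $\norm{\xx_k}$ add up to at most $2\nu\max_k\norm{\xx_k}$. These bounds are sharp (Theorems~\ref{thm:spells}, \ref{thm:variation} and \ref{thm:zigzag}).
\item Already for $\nu=1$, the signs of $\norm{\xx_k}-\norm{\xx_{k-1}}$, $2\le k\le n$, can be prescribed freely (Theorem~\ref{thm:pattern}).
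\item The largest possible number of returns from $(1+\delta)\Delta$ to $\Delta$ is given exactly by a finite trigonometric recursion (Theorems~\ref{thm:upper} and \ref{thm:lower}). It is within $3\nu$ of $L_\nu/\sqrt{8\delta}$, for explicit constants $\sqrt\nu\le L_\nu\le\sqrt\nu+1$ (Corollary~\ref{cor:size}).
\end{enumerate}
\end{informal}

\begin{remark}
Statement (III) is the main result. Its proof shows that, on the stretches where the norm can oscillate, the MINRES path has the same norms as a convex arc in a quadrant of a plane. The extremal paths follow regular polygons, and each negative eigenvalue allows one new plane.
\end{remark}

\section{MINRES: Review and parametrization}
\label{sec:review}

The optimality condition for \eqref{eq:minres} is $\rr_k\perp\A\KK_k$. For $i<k$ we have $\rr_i\in\KK_k$ and $\rr_i-\rr_k\in\A\KK_k$. This gives the standard relations (cf.\ \cite[Lemma 1]{LR})
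\begin{align}
\label{eq:orth}
\ip{\rr_i,\A\rr_k}=0\quad(i\ne k),\qquad \ip{\rr_i,\rr_k}=\min\{\rho_i,\rho_k\}.
\end{align}
We call the pair $(\A,\bb)$ \emph{regular} if $\TT_1,\ldots,\TT_g$ are nonsingular.

\begin{remark}[Reduction to regular pairs]
\label{rem:regular}
For small $\varepsilon>0$, the pair $(\A+\varepsilon\mathbf I,\bb)$ is regular and has the same Krylov spaces. The matrix $\TT_n+\varepsilon\mathbf I$ has as many negative eigenvalues as $\TT_n$. Since $\A$ is injective on $\KK_n$, the first $n$ iterates converge to those of $(\A,\bb)$ as $\varepsilon\to0$. Each theorem of Section~\ref{sec:main} either asserts a non-strict inequality or excludes a finite system of strict inequalities between continuous quantities. It therefore suffices to prove these theorems for regular pairs.
\end{remark}

\subsubsection*{Expansion in the residuals}

Formula \eqref{eq:expansion} below is a form of the classical smoothing relation between CG and minimal residual iterates \cite{HS,ZW}. We include its short proof.

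\begin{lemma}
\label{lem:expansion}
For a regular pair, $1=\rho_0>\cdots>\rho_g=0$, and for $1\le k\le g$ the matrix $\TT_k$ is congruent to $\operatorname{diag}(\kappa_0,\ldots,\kappa_{k-1})$. Moreover,
\begin{align}
\label{eq:expansion}
\xx_k=\sum_{i<k}\frac{\rho_i-\rho_k}{\kappa_i}\,\rr_i .
\end{align}
\end{lemma}

\begin{proof}
By the definition of $g$, we have $\rr_k\ne\zero$ for $k<g$. Since $\KK_g$ is invariant and $\TT_g$ is nonsingular, $\rr_g=\zero$.

Suppose that $\rr_0,\ldots,\rr_{k-1}$ is a basis of $\KK_k$, as is the case for $k=1$. The congruence follows from \eqref{eq:orth}, so $\kappa_{k-1}\ne0$. As $\ip{\rr_{k-1},\A\rr_k}=0$, we get $\rr_k\ne\rr_{k-1}$ and $\rho_{k-1}-\rho_k=\norm{\rr_{k-1}-\rr_k}^2>0$. If $k<g$, the vectors $\rr_0-\rr_1,\ldots,\rr_{k-1}-\rr_k,\rr_k$ are nonzero and mutually orthogonal. Hence $\rr_0,\ldots,\rr_k$ is a basis of $\KK_{k+1}$, which completes the induction.

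Finally, the coefficients of $\xx_k$ in this basis follow from $\ip{\rr_i,\A\xx_k}=\ip{\rr_i,\rr_0-\rr_k}=\rho_i-\rho_k$.
\end{proof}

For a regular pair, the number of negative eigenvalues of $\TT_n$ is thus the number of NPC detections in the first $n$ iterations.

\subsubsection*{The profile}

Given a regular pair, put $t_k=1-\rho_k$ and define, for $0\le t\le1$,
\begin{align*}
\xx(t)=\sum_{i<g}\frac{(t-t_i)_+}{\kappa_i}\,\rr_i,\qquad
F(t)=\sum_{i<g}\frac{(t-t_i)_+}{\kappa_i},\qquad
N(t)=\norm{\xx(t)}^2 .
\end{align*}
The path $\xx(t)$ joins the iterates $\xx(t_k)=\xx_k$ by straight segments. We call $F$ the \emph{profile} and the points $t_k$ its \emph{knots}. Derivatives are taken from the right, and $F'(0^-)=0$. The slope $F'$ jumps by $1/\kappa_k$ at $t_k$, and we call the knot positive or negative according to the sign of this jump. We also set
\begin{align}
\label{eq:EGH}
E(t)=\int_0^t(t-s)F'(s)^2\,ds,\qquad
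H(t)=2\int_0^t\big(F(s)^2+E(s)\big)\,ds,\qquad
G(t)=\sqrt{1-t}\,|F(t)| .
\end{align}
Note that $E\ge0$, and that $H$ is nonnegative and nondecreasing.

\begin{lemma}
\label{lem:profile}
For a regular pair and $1\le k\le g$, we have
\begin{subequations}
\begin{align}
m(\xx_{k-1})-m(\xx_k)&=\tfrac12(\rho_{k-1}^2-\rho_k^2)\sum_{i<k}1/\kappa_i, \label{eq:model}\\
\ip{\bb,\xx_k-\xx_{k-1}}&=(\rho_{k-1}-\rho_k)\sum_{i<k}\rho_i/\kappa_i, \label{eq:bx}\\
\ip{\xx_k,\rr_k}&=\rho_kF(t_k). \label{eq:xr}
\end{align}
\end{subequations}
Furthermore,
\begin{subequations}
\begin{align}
\norm{\xx'}^2&=(1-t)F'^2+E', \label{eq:speed}\\
N'&=2(1-t)FF'+F^2+2E, \label{eq:dN}\\
N&=G^2+H. \label{eq:N}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
From \eqref{eq:orth} and \eqref{eq:expansion} we obtain \eqref{eq:xr}, as well as
\begin{align*}
\ip{\bb,\xx_k}=\sum_{i<k}\frac{(\rho_i-\rho_k)\rho_i}{\kappa_i},\qquad
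\ip{\xx_k,\A\xx_k}=\sum_{i<k}\frac{(\rho_i-\rho_k)^2}{\kappa_i},\qquad
m(\xx_k)=-\sum_{i<k}\frac{\rho_i^2-\rho_k^2}{2\kappa_i}.
\end{align*}
Taking differences gives \eqref{eq:model} and \eqref{eq:bx}.

Both sides of \eqref{eq:speed} are constant between knots, because $E''=F'^2$. At $t_k$, the vector $\xx'$ jumps by $\rr_k/\kappa_k$, and $\ip{\xx'(t_k^-),\rr_k}=\rho_kF'(t_k^-)$. So both sides jump by $\rho_k\big(F'(t_k)^2-F'(t_k^-)^2\big)$. They agree at $t=0$, which proves \eqref{eq:speed}.

Between knots, both sides of \eqref{eq:dN} now have derivative $2\norm{\xx'}^2$. By \eqref{eq:xr}, both jump by $2\rho_kF(t_k)/\kappa_k$ at $t_k$, and both vanish at $0$. This proves \eqref{eq:dN}. Its right-hand side equals $(G^2+H)'$, which gives \eqref{eq:N}.
\end{proof}

For $k<g$, the number $H(t_k)$ is the squared norm of the part of $\xx_k$ orthogonal to $\rr_k$. That vector was used in \cite{LMR} to recover pseudo-inverse solutions.

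\subsubsection*{Prescribing the profile}

The next lemma turns the construction of matrices into the construction of functions. It is in the spirit of the results on prescribed convergence curves for GMRES \cite{GPS} and CG \cite{Meurant}.

\begin{lemma}
\label{lem:inverse}
Let $1=\rho_0>\cdots>\rho_d=0$, and let $\kappa_0,\ldots,\kappa_{d-1}$ be nonzero reals. These are the squared residual norms and the curvatures of a regular pair in which $\A$ is nonsingular, tridiagonal and of order $d$. The number of negative eigenvalues of $\A$ is the number of negative $\kappa_i$.
\end{lemma}

\begin{proof}
With the standard basis $\mathbf e_1,\ldots,\mathbf e_d$, put $\rr_i=\sum_{j>i}\sqrt{\rho_{j-1}-\rho_j}\,\mathbf e_j$ and $\bb=\rr_0$. Then $\rr_0,\ldots,\rr_{d-1}$ is a basis and $\ip{\rr_i,\rr_k}=\min\{\rho_i,\rho_k\}$. Let $\A$ be the symmetric matrix whose quadratic form in this basis is $\operatorname{diag}(\kappa_0,\ldots,\kappa_{d-1})$. It has the stated inertia. It is tridiagonal because $\mathbf e_j$ is a multiple of $\rr_{j-1}-\rr_j$.

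Define $\xx_k$ by \eqref{eq:expansion}. For every $i<d$,
\begin{align*}
\ip{\rr_i,\bb-\A\xx_k}=\rho_i-(\rho_i-\rho_k)_+=\ip{\rr_i,\rr_k},
\end{align*}
so $\bb-\A\xx_k=\rr_k$. By induction, $\rr_0,\ldots,\rr_{k-1}$ span $\KK_k$. Hence $\TT_k$ is nonsingular and $\rr_k\perp\A\KK_k$, so $\xx_k$ is the MINRES iterate.
\end{proof}

\begin{remark}
\label{rem:build}
Let $F$ be continuous and piecewise linear on $[0,T]$, with $T<1$, $F(0)=0$ and $F'(0)\ne0$. Extend it to $[0,1]$ with a positive knot at $T$. By Lemma~\ref{lem:inverse}, it is then the profile of a matrix with one negative eigenvalue for each negative knot. If an iterate is wanted at a point $\tau\in(0,T)$ that is not a knot, we add $\eta(t-\tau)_+$ to $F$ with small $\eta>0$. This creates a positive knot and, by \eqref{eq:N}, changes $N$ by $O(\eta)$.
\end{remark}

\section{MINRES: Properties past negative curvature}
\label{sec:main}

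For a regular pair, the negative knots in $[0,t_n)$ cut this interval into pieces. Before the first negative knot, $F\ge0$ and $F'>0$. Each of the other pieces is a half-open interval that starts at a negative knot and contains no further one. We call these pieces \emph{phases}. The profile is convex on each phase, and there are as many phases as $\TT_n$ has negative eigenvalues.

\subsection{Model values and descent}

\begin{theorem}
\label{thm:spells}
Suppose $\TT_n$ has at most $\nu$ negative eigenvalues. Then each of the sequences
\begin{align*}
m(\xx_{k-1})-m(\xx_k),\qquad \ip{\bb,\xx_k-\xx_{k-1}},\qquad \ip{\xx_k,\rr_k},\qquad 1\le k\le n,
\end{align*}
has at most $\nu$ negative spells.
\end{theorem}

\begin{proof}
A sum in \eqref{eq:model} or \eqref{eq:bx} can turn negative at index $k$ only if $\kappa_{k-1}<0$, and there are at most $\nu$ such indices. For the third sequence we use \eqref{eq:xr}. Every point of $[0,t_n]$ with $F<0$ lies in the closure of a phase. By convexity, such points form an interval in each closed phase. So no closed phase meets two different spells.
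\end{proof}

The parametrization also describes the possible model curves of regular pairs. It shows exactly how far the decrease of $m$ can be strengthened in the positive definite case.

\begin{corollary}
\label{cor:curves}
Let $1=\rho_0>\cdots>\rho_d=0$, let $\mu_0=0$, and let $\mu_1,\ldots,\mu_d\in\real$. Put $\sigma_0=0$ and $\sigma_k=2(\mu_{k-1}-\mu_k)/(\rho_{k-1}^2-\rho_k^2)$. There is a regular pair with $\norm{\rr_k}^2=\rho_k$ and $m(\xx_k)=\mu_k$ for all $k$ if and only if $\sigma_k\ne\sigma_{k-1}$ for all $k\ge1$. For any such pair, NPC is detected at iteration $k$ exactly when $\sigma_k<\sigma_{k-1}$. The matrix can be chosen positive definite if and only if $0<\sigma_1<\cdots<\sigma_d$.
\end{corollary}

\begin{proof}
By \eqref{eq:model}, the requirement on the model values is equivalent to $\sigma_k-\sigma_{k-1}=1/\kappa_{k-1}$ for all $k$. Now apply Lemmas~\ref{lem:expansion} and \ref{lem:inverse}.
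\end{proof}

\subsection{Iterate norms}

By \eqref{eq:dN}, we can have $N'<0$ only where $FF'<0$. We say that a point is of \emph{type I} if $F>0>F'$ there, and of \emph{type II} if $F<0<F'$. All such points lie in phases. By convexity, the points of either type in a given phase form an interval.

\begin{theorem}
\label{thm:variation}
If $\TT_n$ has at most $\nu$ negative eigenvalues, then
\begin{align*}
\sum_{k=1}^n\big(\norm{\xx_{k-1}}-\norm{\xx_k}\big)_+\le2\nu\max_{k\le n}\norm{\xx_k}.
\end{align*}
\end{theorem}

\begin{proof}
The function $\sqrt N$ can decrease only on the intervals of type I or II, of which there are at most $2\nu$. On each of them $G$ decreases, and \eqref{eq:N} gives
\begin{align*}
-(\sqrt N)'\le-GG'/\sqrt N\le-G'.
\end{align*}
The total decrease on one interval is therefore at most $\max_{[0,t_n]}G\le\max_{k\le n}\norm{\xx_k}$.
\end{proof}

The number of returns obeys a finer law, which we now define.

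\begin{definition}
\label{def:R}
Let $0<\theta<\pi/2$ and $\nu\ge1$. A tuple $(\ell_1,\ldots,\ell_\nu)$ of nonnegative integers is \emph{admissible} if there are angles $\theta_0=\theta$ and $\theta_1,\ldots,\theta_\nu\in(0,\pi/2)$ with
\begin{align}
\label{eq:recursion}
(2\ell_j+1)\theta_{j-1}<\frac\pi2,\qquad
\sin\theta_j=\frac{\sin\theta_{j-1}}{\cos(2\ell_j\theta_{j-1})},\qquad 1\le j\le\nu .
\end{align}
We put $R_\nu(\theta)=2\nu+\max(\ell_1+\cdots+\ell_\nu)$, where the maximum is over the admissible tuples.
\end{definition}

The inequality in \eqref{eq:recursion} says precisely that $2\ell_j\theta_{j-1}<\pi/2$ and that the quotient is less than one. The zero tuple is admissible. Since $\theta_j\ge\theta$, there are finitely many admissible tuples.

\begin{theorem}[Number of returns]
\label{thm:upper}
Let $0<\Delta<\Delta'$ and $\theta=\arccos(\Delta/\Delta')$. If $\TT_n$ has at most $\nu\ge1$ negative eigenvalues, then $\xx_0,\ldots,\xx_n$ make at most $R_\nu(\theta)$ returns from $\Delta'$ to $\Delta$.
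\end{theorem}

\begin{proof}
Put $D=\sqrt{\Delta'^2-\Delta^2}$, so that $\sin\theta=D/\Delta'$. A \emph{dip} is a connected component of $\{t\in[0,t_n]:N(t)<\Delta'^2\}$ that does not contain $0$ and on which $N<\Delta^2$ somewhere. Different returns lie in different dips, so it suffices to count dips.

Let $u$ be the start of a dip, i.e., its left endpoint. Then $N(u)=\Delta'^2$. Since $N$ is a convex quadratic between knots, $N'(u)<0$. Hence $u$ is of type I or II.

\emph{Starts of type I.} Suppose $u<v$ are two such starts in one phase. Then $F>0$ on $[u,v]$, and by \eqref{eq:dN} the derivative $N'$ jumps upwards at every knot in $(u,v]$. Thus $N'$ is nondecreasing on $[u,v]$. As $N'(v)<0$, we get $N(v)<N(u)$, a contradiction. Each phase therefore has at most one start of type I.

\emph{Starts of type II.} Let $\ell_j+1$ be the number of these in the $j$th phase. We put $\ell_j=0$ if there are none, or if there are fewer than $j$ phases. The number of dips is at most $2\nu+\sum_j\ell_j$, and it remains to prove that $(\ell_1,\ldots,\ell_\nu)$ is admissible.

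Let $u$ be any start. At some later point $N<\Delta^2$, and $H\le N$ is nondecreasing, so $0\le H(u)<\Delta^2$. By \eqref{eq:N}, $G(u)^2=\Delta'^2-H(u)>D^2$. We can thus define
\begin{align*}
\vartheta(u)=\arcsin\big(D/G(u)\big)\in[\theta,\pi/2),
\end{align*}
and this angle is nondecreasing from one start to the next.

We show by induction that \eqref{eq:recursion} holds up to index $j$, and that $\vartheta\ge\theta_j$ at all starts after the $j$th phase. This is true for $j=0$. If $\ell_j=0$, we take $\theta_j=\theta_{j-1}$. Otherwise, let $\alpha<\beta$ be the first and last starts of type II in the $j$th phase. All points of $[\alpha,\beta]$ are of type II, and this interval contains $\ell_j$ whole dips. Lemma~\ref{lem:angle} in the appendix gives
\begin{align*}
2\ell_j\vartheta(\alpha)<\pi/2,\qquad G(\beta)\le G(\alpha)\cos\big(2\ell_j\vartheta(\alpha)\big).
\end{align*}
Since $\vartheta(\alpha)\ge\theta_{j-1}$, it follows that $2\ell_j\theta_{j-1}<\pi/2$ and
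\begin{align*}
1>\sin\vartheta(\beta)\ge\frac{\sin\vartheta(\alpha)}{\cos(2\ell_j\vartheta(\alpha))}\ge\frac{\sin\theta_{j-1}}{\cos(2\ell_j\theta_{j-1})}.
\end{align*}
Hence \eqref{eq:recursion} holds at index $j$ with $\theta_j\le\vartheta(\beta)$, which completes the induction.
\end{proof}

To describe the size of $R_\nu$, let
\begin{align}
\label{eq:L}
L_\nu=\max_{\omega_1,\ldots,\omega_\nu\in[0,\pi/2]}\ \sum_{j=1}^\nu\omega_j\prod_{i<j}\cos\omega_i .
\end{align}
Then $L_1=\pi/2$, and maximizing $\omega+L_\nu\cos\omega$ gives $L_{\nu+1}=\arcsin(1/L_\nu)+\sqrt{L_\nu^2-1}$.

\begin{corollary}
\label{cor:size}
Let $\delta>0$ and $\theta=\arccos(1/(1+\delta))$. For all $\nu\ge1$,
\begin{align*}
R_1(\theta)=\left\lceil\frac{\pi}{4\theta}+\frac12\right\rceil,\qquad
\left|R_\nu(\theta)-\frac{L_\nu}{\sqrt{8\delta}}\right|\le3\nu,\qquad
\sqrt\nu\le L_\nu\le\sqrt\nu+1 .
\end{align*}
In particular, $R_\nu(\theta)$ lies between two positive absolute constants times $\nu+\sqrt{\nu/\delta}$.
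\end{corollary}

\begin{proof}
For $\nu=1$, admissibility means $\ell_1<\pi/(4\theta)-1/2$, which gives the first formula. Next,
\begin{align*}
\cot\theta=\frac1{\sqrt{2\delta+\delta^2}}\le\frac1{\sqrt{2\delta}}\le\frac{1+\delta}{\sqrt{2\delta+\delta^2}}=\frac1{\sin\theta}\le\cot\theta+1 .
\end{align*}
The other two formulas now follow from Lemma~\ref{lem:L}, since $L_\nu\le2\nu$. The last claim also uses $R_\nu(\theta)\ge2\nu$.
\end{proof}

For example, with one negative eigenvalue, margins of $10\%$, $1\%$ and $0.01\%$ allow $3$, $7$ and $57$ returns, respectively.

\section{Extremal examples}
\label{sec:examples}

All matrices in this section come from Remark~\ref{rem:build}. They are symmetric, tridiagonal and nonsingular.

\subsection{Spells, total decrease and arbitrary patterns}

\begin{theorem}
\label{thm:zigzag}
For every $\nu\ge1$, there is a pair for which $\A$ has exactly $\nu$ negative eigenvalues and all three sequences of Theorem~\ref{thm:spells} have $\nu$ negative spells. The factor $2\nu$ in Theorem~\ref{thm:variation} cannot be reduced.
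\end{theorem}

\begin{proof}
Let $n=4\nu+1$ and $t_k=k\varepsilon$, and let $F$ interpolate the values $F(t_k)=\sin(k\pi/2)$, $0\le k\le n$. Its negative knots are $t_1,t_5,\ldots,t_{4\nu-3}$. We make its interior zeros positive knots by an arbitrarily small perturbation, as in Remark~\ref{rem:build}.

The sums in \eqref{eq:model} and \eqref{eq:bx} equal $F'$ and $(1-t)F'+F$ on $(t_{k-1},t_k)$. For small $\varepsilon$, all three sequences are therefore positive at $k\equiv1$ and negative at $k\equiv3\pmod 4$. This gives $\nu$ spells.

On $[0,t_n]$ we have $E=O(1)$ and $H=O(\varepsilon)$. Hence $\norm{\xx_k}\to|\sin(k\pi/2)|$ as $\varepsilon\to0$. The total decrease tends to $2\nu$, and the largest norm tends to $1$.
\end{proof}

Theorem~\ref{thm:spells} has no analogue for the norm.

\begin{theorem}
\label{thm:pattern}
Let $n\ge2$ and $s_2,\ldots,s_n\in\{-1,0,1\}$. There is a pair for which $\A$ has order $n+1$ and exactly one negative eigenvalue, and
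\begin{align*}
\operatorname{sign}\big(\norm{\xx_k}-\norm{\xx_{k-1}}\big)=s_k,\qquad 2\le k\le n .
\end{align*}
\end{theorem}

\begin{proof}
Take $t_1=1/2$ and $F(t)=-t$ on $[0,t_1]$, so that $t_0$ is a negative knot and $N(t)=t^2$ there. We add positive knots while maintaining
\begin{align*}
t_k<1,\qquad F(t_k)<0,\qquad N'(t_k^-)>0 .
\end{align*}
Suppose these conditions hold at $t_k$. For $\eta>0$, increase the slope at $t_k$ by $(N'(t_k^-)+\eta)/(2\rho_k|F(t_k)|)>0$. By \eqref{eq:dN}, $N'(t_k)=-\eta$. On the next segment, therefore,
\begin{align*}
N(t_k+h)=N(t_k)-\eta h+v^2h^2,
\end{align*}
where $v^2\ge E'(t_1)=1/2$ by \eqref{eq:speed}.

Choose $t_{k+1}=t_k+c\eta/v^2$ with $c=1+s_{k+1}/4$. Then $N(t_{k+1})-N(t_k)=c(c-1)\eta^2/v^2$ has sign $s_{k+1}$, and $N'(t_{k+1}^-)=(2c-1)\eta>0$. As $\eta\to0$, the new slope stays bounded and $t_{k+1}\to t_k$. So the other two conditions also persist for small $\eta$. After $t_n$ we complete the profile as in Remark~\ref{rem:build}.
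\end{proof}

In particular, after a single NPC detection, any number of consecutive iterates can lie on one sphere centered at the origin.

\subsection{The maximal number of returns}

\begin{theorem}[Sharpness]
\label{thm:lower}
Let $\nu\ge1$, $0<\Delta<\Delta'$ and $\theta=\arccos(\Delta/\Delta')$. There is a pair for which $\A$ has exactly $\nu$ negative eigenvalues and the MINRES iterates make $R_\nu(\theta)$ returns from $\Delta'$ to $\Delta$.
\end{theorem}

\begin{proof}
Fix a maximizing tuple $(\ell_1,\ldots,\ell_\nu)$ and put $R=2\nu+\sum_j\ell_j$. The inequalities in \eqref{eq:recursion} are strict, so the tuple remains admissible when $\Delta$ is slightly decreased and $\Delta'$ is slightly increased. We make this change and keep the notation.

Given $\eta>0$, call a point \emph{high} if $N>\Delta'^2-\eta$ there, and \emph{low} if $N<\Delta^2+\eta$. By Remark~\ref{rem:build}, it suffices to construct, for every $\eta>0$, a profile with exactly $\nu$ negative knots that passes $R$ times from a high point to a low point.

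With $D=\sqrt{\Delta'^2-\Delta^2}$ and the angles from \eqref{eq:recursion}, put $G_j=D/\sin\theta_j$ and $H_j=\Delta'^2-G_j^2$. Then $H_0=0$, $H_j<\Delta^2$, and
\begin{align}
\label{eq:Hj}
H_j-H_{j-1}=G_{j-1}^2\sin^2(2\ell_j\theta_{j-1}).
\end{align}
We build $F$ in $\nu$ stages. Before stage $j$, it is defined on an interval $[0,a]$ with $a<1$ and $F(a)\le0$, and $H(a)$ is as close to $H_{j-1}$ as we wish. Initially $a=0$. Put $c=(1-a)^{-1/2}$. All estimates below refer to $\varepsilon\to0$, with $F$ on $[0,a]$ held fixed.

\emph{A spike.} Extend $F$ linearly through the values
\begin{align*}
F(a+\varepsilon^2)=cG_{j-1},\qquad F(a')=-cG_{j-1},\qquad a'=a+2\varepsilon^2 .
\end{align*}
Both slopes have exact order $\varepsilon^{-2}$. By \eqref{eq:EGH}, $w=\sqrt{E'(a')}$ has exact order $\varepsilon^{-1}$, while $E=O(1)$ and $H=H(a)+O(\varepsilon^2)$ on $[a,a']$. By \eqref{eq:N}, the points $a+\varepsilon^2$ and $a'$ are high. The zero of $F$ between them is low, since $H_{j-1}<\Delta^2$.

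\emph{A polygon.} Let $y(\xi)$ be the piecewise linear function whose graph has the vertices
\begin{align*}
G_{j-1}\big(\sin(2i\theta_{j-1}),\,\cos(2i\theta_{j-1})\big),\qquad 0\le i\le\ell_j .
\end{align*}
It is positive, decreasing and concave, because $2\ell_j\theta_{j-1}<\pi/2$. Extend the profile by
\begin{align*}
F(a'+\xi/w)=-c\,y(\xi).
\end{align*}
If $\ell_j=0$, this adds nothing. The extension occupies an interval of length $O(\varepsilon)$, on which $F'=O(\varepsilon^{-1})$. Integrating three times, we find at $t=a'+\xi/w$ that
\begin{align*}
E'=w^2+O(\varepsilon^{-1}),\qquad E=w\xi+O(1),\qquad H=H(a)+\xi^2+O(\varepsilon).
\end{align*}
Consequently,
\begin{align*}
N=H(a)+\xi^2+y(\xi)^2+O(\varepsilon).
\end{align*}
At the vertices, $\xi^2+y^2=G_{j-1}^2$, so they are high. At the midpoints of the sides, $\xi^2+y^2=G_{j-1}^2\cos^2\theta_{j-1}=G_{j-1}^2-D^2$, so they are low. The stage ends at a high point with $F<0$. By \eqref{eq:Hj}, the value of $H$ there is $H(a)+H_j-H_{j-1}+O(\varepsilon)$.

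We choose $\varepsilon$ anew in each stage, so small that the stage ends before $t=1$ and its error terms are below $\eta/(2\nu+2)$. After stage $\nu$, we append one segment of sufficiently small length on which $F$ rises to zero.

\emph{Counting.} In stage $j$, the spike gives one passage from high to low, and the polygon gives $\ell_j$. One more follows on the next segment, where $F$ reaches zero and $N$ is close to $H_j<\Delta^2$. The total is $R$.

Finally, the top of each spike is a negative knot. The bottom of a spike is a positive knot, because the slope changes from negative to positive. The interior vertices of a polygon are positive knots, because $-y$ is convex. The start of each spike, and that of the final segment, is a positive knot once the new slope is large enough. Hence there are exactly $\nu$ negative knots.
\end{proof}

\begin{remark}
The upper bounds of Section~\ref{sec:main} place no restriction on the conditioning or on the rate of convergence. The examples use this freedom: their oscillations occur while the residual norm is nearly constant, and we do not control their condition numbers. Smaller bounds may hold under additional assumptions of that kind.
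\end{remark}

\section{Conclusions}
\label{sec:conclusion}

We have determined, in exact arithmetic, how often four properties established by Liu and Roosta \cite{LR} can be reversed when MINRES is continued past negative curvature. For the model decrease and the two descent properties, each negative eigenvalue can cause one spell of failure and no more. For the norm, one negative eigenvalue already allows every finite pattern after the first step. Once a margin $\delta$ is imposed, the largest number of returns to a ball is exactly the number $R_\nu$ of Definition~\ref{def:R}, which has order $\nu+\sqrt{\nu/\delta}$. None of these bounds can be improved using the number of negative eigenvalues alone.

\appendix
\section{Technical Lemmas}
\label{sec:appendix}

Lemmas~\ref{lem:planar} and \ref{lem:angle} provide the geometric step in the proof of Theorem~\ref{thm:upper}.

\begin{lemma}[Planar representation]
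\label{lem:planar}
Let $0\le\alpha<\beta<1$. Suppose that the profile of a regular pair is convex on $[\alpha,\beta]$, with $F<0<F'$ there. Put $Y(t)=\sqrt{1-\alpha}\,|F(t)|$. Then
\begin{align*}
N(t)=H(\alpha)+X(t)^2+Y(t)^2,\qquad \alpha\le t\le\beta,
\end{align*}
where $X$ is continuous and strictly increasing in $t$, $X(\alpha)=0$, and $X$ is concave as a function of $Y$.
\end{lemma}

\begin{proof}
Let $Q=N-H(\alpha)-Y^2$, which is continuous and is quadratic between knots. By \eqref{eq:N}, $Q=H-H(\alpha)-(t-\alpha)F^2$. Between knots, therefore,
\begin{align*}
Q'=F^2+2E+2(t-\alpha)|F|F'>0,\qquad Q''=2E'-2(t-\alpha)F'^2 .
\end{align*}
Since $Q(\alpha)=0$, the function $X=\sqrt Q$ is well defined and strictly increasing.

The expression $Q'^2-2QQ''$ is constant between knots, and it is nonnegative at $\alpha$. At a knot in $(\alpha,\beta)$, the positive slope $F'$ increases, while $F$, $E$ and $E'$ are continuous. So $Q'$ increases and $Q''$ decreases there. As $Q\ge0$ and $Q'>0$, the expression remains nonnegative throughout. Between knots we thus have
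\begin{align*}
X''=-\frac{Q'^2-2QQ''}{4Q^{3/2}}\le0 .
\end{align*}
The variable $-Y$ is strictly increasing in $t$ and affine between knots. Hence the slope
\begin{align*}
\frac{dX}{d(-Y)}=\frac{1}{2X\sqrt{1-\alpha}}\left(\frac{F^2+2E}{F'}+2(t-\alpha)|F|\right)
\end{align*}
is nonincreasing between knots. The formula shows that it also drops at each knot. So $X$ is a concave function of $-Y$, and hence of $Y$.
\end{proof}

\begin{lemma}
\label{lem:angle}
In the setting of Lemma~\ref{lem:planar}, let $0<\Delta<\Delta'$ and $D=\sqrt{\Delta'^2-\Delta^2}$. Suppose $N(\alpha)=N(\beta)=\Delta'^2$ and $G(\alpha)>D$, and put $\vartheta=\arcsin(D/G(\alpha))$. Suppose also that $[\alpha,\beta]$ contains $\ell$ intervals with disjoint interiors, each having $N=\Delta'^2$ at both ends and $N<\Delta^2$ somewhere inside. Then
\begin{align*}
2\ell\vartheta<\pi/2\qquad\text{and}\qquad G(\beta)\le G(\alpha)\cos(2\ell\vartheta).
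\end{align*}
\end{lemma}

\begin{proof}
Let $\zz(t)=(X(t),Y(t))\in\real^2$. Its angle $\psi=\arctan(X/Y)$ increases from $\psi(\alpha)=0$ and stays below $\pi/2$. Since $\Delta'^2-H(\alpha)=G(\alpha)^2$, we have $\norm{\zz}=G(\alpha)$ wherever $N=\Delta'^2$, and $\norm{\zz}<G(\alpha)\cos\vartheta$ wherever $N<\Delta^2$.

Let $[u,v]$ be one of the $\ell$ intervals, and let $\tau\in(u,v)$ minimize $N$ on it. Write $X=\chi(Y)$ with $\chi$ concave. The function $y^2+\chi(y)^2$ has a local minimum at $y=Y(\tau)$. Its left derivative there is thus nonpositive, and its right derivative is nonnegative. On the other hand, $\chi$ is concave and $X(\tau)>0$, so the right derivative is at most the left one. Both therefore vanish, and $\chi'(Y(\tau))=-Y(\tau)/X(\tau)$.

A concave function lies below its tangent, so
\begin{align*}
\ip{\zz(\tau),\zz(t)}\le\norm{\zz(\tau)}^2,\qquad \alpha\le t\le\beta .
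\end{align*}
For $t=u$ and $t=v$, this gives $\cos(\psi(t)-\psi(\tau))\le\norm{\zz(\tau)}/G(\alpha)<\cos\vartheta$. Hence $\psi(v)-\psi(u)>2\vartheta$.

Summing over the intervals, we get $2\ell\vartheta\le\psi(\beta)<\pi/2$. Finally,
\begin{align*}
G(\beta)\le Y(\beta)=G(\alpha)\cos\psi(\beta)\le G(\alpha)\cos(2\ell\vartheta),
\end{align*}
where the first inequality uses $1-\beta\le1-\alpha$.
\end{proof}

The last lemma is used in Corollary~\ref{cor:size}.

\begin{lemma}
\label{lem:L}
For $\nu\ge1$ and $0<\theta<\pi/2$, we have $\sqrt\nu\le L_\nu\le\sqrt\nu+1$ and
\begin{align*}
\frac\nu2+\frac{L_\nu}{2}\cot\theta\le R_\nu(\theta)\le2\nu+\frac{L_\nu}{2\sin\theta}.
\end{align*}
\end{lemma}

\begin{proof}
In \eqref{eq:L}, put $c_j=\prod_{i\le j}\cos\omega_i$, with $c_0=1$. On $[0,\pi/2]$ we have $\sin\omega\le\omega\le\sin\omega+1-\cos\omega$. Therefore
\begin{align*}
\sqrt{c_{j-1}^2-c_j^2}\le c_{j-1}\omega_j\le\sqrt{c_{j-1}^2-c_j^2}+c_{j-1}-c_j .
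\end{align*}
Summation and the Cauchy--Schwarz inequality give $L_\nu\le\sqrt\nu+1$. The choice $c_j^2=1-j/\nu$ gives $L_\nu\ge\sqrt\nu$.

For an admissible tuple, take $\omega_j=2\ell_j\theta_{j-1}$. Then $\sin\theta_{j-1}=\sin\theta/c_{j-1}$, and so
\begin{align*}
\ell_j\le\frac{\omega_j}{2\sin\theta_{j-1}}=\frac{c_{j-1}\omega_j}{2\sin\theta}.
\end{align*}
Summing over $j$ proves the upper bound on $R_\nu$.

Conversely, let $\omega_1,\ldots,\omega_\nu$ attain the maximum in \eqref{eq:L}. Successively, let $\ell_j$ be the largest nonnegative integer with $(2\ell_j+1)\theta_{j-1}<\omega_j$, or zero if there is none. The resulting tuple is admissible. If $\ell_j\ge1$, then
\begin{align*}
\cot^2\theta_j=\frac{\cos\big((2\ell_j+1)\theta_{j-1}\big)\cos\big((2\ell_j-1)\theta_{j-1}\big)}{\sin^2\theta_{j-1}}\ge\cos^2\omega_j\,\cot^2\theta_{j-1}.
\end{align*}
The same inequality holds for $\ell_j=0$, when $\theta_j=\theta_{j-1}$. Hence $\cot\theta_j\ge c_j\cot\theta$ for all $j$. Since $(2\ell_j+3)\theta_{j-1}\ge\omega_j$ and $1/\theta_{j-1}\ge\cot\theta_{j-1}$, we obtain
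\begin{align*}
\ell_j\ge\tfrac12c_{j-1}\omega_j\cot\theta-\tfrac32 .
\end{align*}
Summing over $j$ and adding $2\nu$ proves the lower bound.
\end{proof}

\end{document}
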